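\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\cone}{cone}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{The Safety of Reacting Halfway}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A malevolent principal screens an agent after receiving a private tip whose likelihood ratios are at most $e^r$. The agent acts on her posterior and infers nothing from his offer. There are $n$ states, and her signal has finitely many realizations, none of which rules out a state. A Bayesian can be exploited for every $r>0$. We determine, up to additive logarithmic terms, the largest $r$ against which some updating rule is safe. Let $B$ be the smallest Bhattacharyya distance between the signal's distributions in two states. If $B<r-\log(1+2r)$, every rule can be exploited. If $B\geq r+\log(24n^2)$, the agent is safe against all menus provided she replaces likelihoods by their square roots and puts a floor under them. With two states we find the exact threshold, and for every signal the square-root rule with no floor comes within $\log 2$ of it.
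\end{abstract}

\section{Exploiting Bayesians}

The Dutch Book argument for Bayes' law \citep{teller,lewis} pits an agent against a bookie who knows exactly what she knows. \citet{vbw} take this knowledge away. Their principal cannot see the agent's signal and must screen her with a menu. When the Bayesian posteriors are affinely independent, he can exploit an agent who overreacts but not one who underreacts. They propose this as a reason why underreaction is so common in experiments \citep{benjamin}.

The reason is incomplete. Their principal cannot exploit a Bayesian either, and a Bayesian makes better decisions. Nor does their criterion say \emph{how much} one should underreact.

In this paper we give the principal some information of his own. Before choosing the menu he receives a tip, whose likelihood ratios are at most $c=e^r$. As before, the agent acts on the posterior that her updating rule produces, and she draws no inference from the offer. We call the largest $r$ at which she cannot be exploited the \emph{margin} of her rule.

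Suppose that there are two equally likely states, $0$ and $1$, and that the agent's signal is correct nine times in ten. After the signal she holds odds of $Y\geq1$ in favor of the indicated state. The principal has two lines of attack.

\medskip

\noindent\textbf{Betting against her confidence:} When her signal indicates state $1$, she is willing to bet on it at odds $Y$. He offers this bet when his tip points to state $0$, so that the correct odds when she accepts are $9/c$. She needs $Y\leq 9/c$.

\medskip

\noindent\textbf{Betting against her inertia:} Whatever her signal, she is willing to take the other side of the same bet. He offers that side when his tip points to state $1$, so that the correct odds are $c$. She needs $Y\geq c$.

\medskip

A Bayesian ($Y=9$) falls to the first attack for every $c>1$, and an agent who never updates ($Y=1$) falls to the second. The best defense is $Y=3$, the square root of the likelihood ratio. The agent should move halfway in log odds.

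We show that the square root is not special to this example. Throughout, states and signal realizations are finite in number and all likelihoods are positive. Let $n$ be the number of states and $B$ the smallest Bhattacharyya distance between the signal's distributions in two states. Our main result, Theorem \ref{thm:main}, shows that the supremum $r^*$ of the margins of all updating rules, random ones included, satisfies
\[
B-\log(24n^2)\;\leq\;r^*\;\leq\;B+\log(1+2r^*).
\]
Whenever the lower bound is positive, it is secured by combining two familiar biases: the underinference of \citet{grether}, with exponent $1/2$, and an aversion to extreme beliefs.

Now let the agent observe $T$ independent draws of a signal that distinguishes the states. The margin of this rule, with a suitable floor, grows linearly in $T$ at the best possible rate. A Bayesian's margin stays at zero. Moreover, halving is forced. Any rule within $O(\log T)$ of the best margin must halve the log-likelihood ratio of the two closest states, up to $O(\log T)$, on most samples drawn from the geometric mean of their distributions (Corollary \ref{cor:large}).

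In two cases we find $r^*$ exactly. With affinely independent posteriors it has a closed form (Theorem \ref{thm:affine}). With two states, some rule has margin at least $r>0$ if and only if the agent's signal is Blackwell more informative than $\pm r$ observed with standard logistic noise. In that case the plain square-root rule, which needs no knowledge of $r$, always comes within $\log 2$ of $r^*$ (Theorem \ref{thm:two}).

The case $r=0$ is the subject of \citet{vbw}, and earlier of \citet{morrisshin}, who characterize when a misperceived experiment is valuable in every decision problem. Our agent's neglect of what the offer reveals is in the spirit of \citet{eysterrabin}. Bounded tips generate the density-ratio classes of \citet{derobertis}, and Lemma \ref{lem:gl} is a version of the gain--loss duality of \citet{bernardo}.

Both ingredients of our rule have a history in statistics. \citet{huber} censors likelihood ratios to guard against contamination. \citet{walker} use square-root likelihoods to obtain consistent posteriors, and \citet{fractional} study fractional powers in general. We use the identity behind those results: the expected square root of a likelihood ratio is a Bhattacharyya coefficient. \citet{okada} finds that the exponent $1/2$ minimizes a worst-case variance in moment identities for Bayes factors. None of these papers concerns screening or inside information.

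Underreaction has also been derived from uncertainty about the quality of the signal \citep{alt,che,nooryang}. Our agent may know her signal perfectly, and the exponent $1/2$ involves no free parameter. It makes two observations do the work of one, which is at the mild end of the range of two to five that \citet{edwards} reports from the laboratory.

\section{Screening By an Informed Principal}

A state $\theta$ is drawn from $\Theta$, a set of $n\geq2$ elements, according to a full-support prior $\mu$. The agent observes a realization $s$ of a signal $\pi\colon\Theta\to\Delta(S)$. The set $S$ is finite, and \emph{we assume throughout that $\pi(s|\theta)>0$ for all $s$ and $\theta$}. We write $\pi_s=(\pi(s|\theta))_{\theta\in\Theta}$ for the likelihood vector and $x_s\propto\mu\pi_s$ for the Bayesian posterior. Products and quotients of vectors are taken coordinatewise, and $e_i$ is the $i$th unit vector.

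An \emph{updating rule} assigns to each $s$ a Borel distribution on $\Delta(\Theta)$, from which the agent's posterior $\hat x$ is drawn. We write $\Prob_\theta$ and $\E_\theta$ for probability and expectation over $(s,\hat x)$ in state $\theta$. All the $\Prob_\theta$ have the same null sets. A \emph{menu} is a finite set $A\subset\mathbb R^\Theta$ of actions, each identified with its payoffs in utils. The outside option pays $0$.\footnote{If the rule is deterministic, allowing compact menus changes nothing, since unchosen actions can be deleted.}

Events unfold in this order:
\begin{enumerate}
\item Nature draws $\theta$ and $s$, and the agent forms her posterior $\hat x$.
\item The principal observes a \emph{tip} $m$, drawn from a finite set with probability $\tau(m|\theta,s,\hat x)$.
\item He offers a menu $A$, which may depend on $m$.
\item The agent takes an action $a\in A\cup\{0\}$ that maximizes $\hat x\cdot a$, and receives $a(\theta)$.
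\end{enumerate}
The principal knows the rule, and along with each menu he may specify any measurable way of breaking ties as a function of $(s,\hat x)$. His tip has \emph{strength at most} $r$ if $\tau(m|\omega)\leq e^r\tau(m|\omega')$ for every $m$ and any two values $\omega,\omega'$ of $(\theta,s,\hat x)$. It may therefore concern the state, the agent's evidence, or her belief. We always write $c=e^r$.

\begin{definition}
A rule \emph{withstands} $r\geq0$ if the agent's ex ante expected payoff is nonnegative for every tip of strength at most $r$ and every choice of menus and tie-breaking. Its \emph{margin} is the supremum of the $r$ that it withstands, or $-\infty$ if there are none. We denote by $r^*$ the supremum of the margins of all rules.
\end{definition}

Payoffs can be scaled, so if a rule does not withstand $r$ the agent's expected loss can be made arbitrarily large. Withstanding $0$ is the unexploitability of \citet{vbw}.

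It is convenient to move the prior from beliefs to payoffs. Let $y\propto\hat x/\mu$ be the agent's \emph{perceived likelihood}, and represent an action $a$ by $v=\mu a$. She then maximizes $v\cdot y$. The scale of $y$ is immaterial, and unless we say otherwise its coordinates sum to one. Fix a menu and a way of breaking ties, and let $v$ be her random choice and $U$ her realized payoff. Her expected gain and expected loss are
\[
G=\E[U^+]=\sum_\theta\E_\theta[v(\theta)^+],\qquad L=\E[U^-]=\sum_\theta\E_\theta[v(\theta)^-],
\]
where $u^+=\max\{u,0\}$ and $u^-=\max\{-u,0\}$. We begin with two observations.

\begin{lemma}\label{lem:gl}
A rule withstands $r$ if and only if $G\geq cL$ for every menu and every way of breaking ties.
\end{lemma}
\begin{proof}
Suppose the inequality always holds. Fix a tip value $m$ and let $\tau_0=\inf\tau(m|\cdot)$, so that $\tau_0\leq\tau(m|\cdot)\leq c\tau_0$. The menu offered after $m$ contributes $\E[\tau(m|\cdot)U]\geq\tau_0(G-cL)\geq0$ to the agent's payoff.

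Suppose instead that $G<cL$ for some menu. Take a binary tip that equals $1$ with probability $1/2$ when $U<0$ and with probability $1/(2c)$ otherwise. Its strength is at most $r$, because $2-1/c\leq c$. The principal offers the menu after tip $1$ and nothing otherwise. The agent's payoff is $(G/c-L)/2<0$.
\end{proof}

So a finite margin is itself withstood, and $r^*$ does not depend on $\mu$. The lemma also gives the margin a second meaning. The inequality $G\geq cL$ says that $\E[\rho U]\geq0$ for every weight $\rho$ with values in $[1,c]$. A rule therefore withstands $r$ exactly when a principal with \emph{no} tip cannot exploit it under any true distribution whose density relative to the model varies by at most a factor of $c$. A misspecified prior is one example.

A \emph{bet} is a menu with one action. For a bet, the tip in the proof can be based on the event $v(\theta)<0$, so it need only concern the state. All of our negative results use bets alone.\footnote{They do not depend on tie-breaking either. Adding a small positive or negative constant to a bet approximates accepting or rejecting it at every tie.}

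\begin{lemma}\label{lem:bets}
If a rule withstands $r\geq0$, then $y$ is almost surely strictly positive. Moreover, fix states $i\neq j$ and $t>0$, and let $Y=y(i)/y(j)$, $\alpha=\Prob_j(Y>t)$ and $\beta=\Prob_i(Y\leq t)$. Then
\begin{equation}\label{eq:two}
ct\,\alpha+\beta\leq1\qquad\text{and}\qquad\alpha+\frac ct\,\beta\leq1.
\end{equation}
\end{lemma}
\begin{proof}
Offer $e_i-te_j$, rejected at ties. By Lemma \ref{lem:gl},
\[
\Prob_i\bigl(y(i)>ty(j)\bigr)\geq ct\,\Prob_j\bigl(y(i)>ty(j)\bigr).
\]
Letting $t\to\infty$ shows that $y(i)>0=y(j)$ has probability zero. This holds for every pair, so $y$ is almost surely positive, and the display is the first inequality. For the second, offer $te_j-e_i$, accepted at ties, to get $t(1-\alpha)\geq c\beta$.
\end{proof}

\section{Full Versus Half Reaction}

The \emph{Bhattacharyya distance} between states $i$ and $j$, and its minimum over pairs, are
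\[
B_{ij}=-\log\sum_s\sqrt{\pi(s|i)\pi(s|j)},\qquad B=\min_{i\neq j}B_{ij}.
\]

\begin{definition}
Let $0\leq\delta<1/n$. The \emph{square-root rule with floor $\delta$} has posteriors $\hat x_s\propto\mu y_s$, where
\[
y_s(i)=\max\bigl\{\kappa_s\sqrt{\pi(s|i)},\,\delta\bigr\}
\]
and $\kappa_s>0$ is the unique number that makes $\sum_iy_s(i)=1$. The \emph{plain} square-root rule has $\delta=0$.
\end{definition}

Given $\mu$ and $\delta$, this rule uses only the likelihood ratios of the observed realization.

\subsection{Some Familiar Updating Rules}

The plain square-root rule is Grether's rule with exponent $1$ on the prior and $1/2$ on the likelihood. The floor adds an aversion to extreme beliefs. With three or more states, the resulting posterior need not lie on the segment from $\mu$ to $x_s$, which is how \citet{vbw} define underreaction. We first show that underreaction in their sense is already strictly safer than Bayes' law, provided the likelihood vectors span.

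Call a rule \emph{calibrated} if the conditional distribution of $\theta$ given $\hat x$ is $\hat x$. Bayes' law is calibrated. So is Bayes' law applied to any garbling of the signal, and so is never updating.

\begin{proposition}\label{prop:strict}
\begin{enumerate}
\item[(i)] No calibrated rule withstands any $r>0$. Bayes' law has margin $0$.
\item[(ii)] Suppose that the vectors $\pi_s$ span $\mathbb R^\Theta$ and that $\hat x_s=\lambda_s\mu+(1-\lambda_s)x_s$, with $0<\lambda_s<1$ for every $s$. Then the rule has a strictly positive margin.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let a calibrated rule withstand $r$, and use the notation of Lemma \ref{lem:bets}. By calibration, $Y$ is the true likelihood ratio of $\hat x$. Its essential supremum $\bar Y$ is therefore finite, and $1-\beta=\E_j[Y\one_{\{Y>t\}}]\leq\bar Y\alpha$. For $t<\bar Y$ we have $\alpha>0$, so \eqref{eq:two} gives $ct\leq\bar Y$. Hence $c=1$. Bayes' law withstands $0$ because the chosen action has a nonnegative expected payoff given $s$.

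(ii) Let $p_s$ be the probability of $s$ and put $k_s=\lambda_s/(1-\lambda_s)$, so that $x_s=(1+k_s)\hat x_s-k_s\mu$. Let $w_s\propto p_s(1+k_s)$ sum to one. Then $\sum_sw_s\hat x_s=\mu$, and it follows that the $\hat x_s$ span $\mathbb R^\Theta$. The agent's choices $(a_s)_{s\in S}$ lie in the closed cone defined by $a_s\cdot\hat x_s\geq\max\{0,a_{s'}\cdot\hat x_s\}$ for all $s,s'$. On this cone, $J=\sum_sw_s\,a_s\cdot\hat x_s$ satisfies $J\geq0$ and $J\geq a_s\cdot\mu$ for every $s$. Thus
\[
G-L=\sum_sp_s\,a_s\cdot x_s=J+\sum_sp_sk_s\,(J-a_s\cdot\mu)\geq0.
\]
If equality holds, then $J=0$ and $a_s\cdot\mu=0$ for all $s$. For fixed $s$, the numbers $a_s\cdot\hat x_{s'}$ are then nonpositive with $w$-average zero. They all vanish, so $a_s=0$. Hence $G-L$ is strictly positive on the cone away from the origin. Both $G-L$ and $L$ are continuous and positively homogeneous, so compactness gives $G-L\geq\gamma L$ for some $\gamma>0$. The rule withstands $\log(1+\gamma)$.
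\end{proof}

Without spanning, no rule has a positive margin (Lemma \ref{lem:hull} below).

\subsection{Main Results}

For states $i\neq j$, the true and perceived log-likelihood ratios are
\[
\ell_{ij}=\log\frac{\pi(s|i)}{\pi(s|j)},\qquad\hat\ell_{ij}=\log\frac{y(i)}{y(j)}.
\]
Let $Q_{ij}$ be the distribution of $(s,\hat x)$ when $s$ is drawn with probability $e^{B_{ij}}\sqrt{\pi(s|i)\pi(s|j)}$ and the rule is then applied. It emphasizes evidence that is ambiguous between $i$ and $j$. Write $[u]_r$ for $u$ truncated to $[-r,r]$.

\begin{theorem}\label{thm:main}
Fix $\mu$, $\pi$ and $r>0$.
\begin{enumerate}
\item[(i)] If $B\geq r+\log(24n^2)$, the square-root rule with floor $\delta=e^{-r}/(12n)$ withstands $r$.
\item[(ii)] If any rule withstands $r$, then for all $i\neq j$ it satisfies
\begin{equation}\label{eq:cosh}
\E_{Q_{ij}}\cosh\Bigl([\hat\ell_{ij}]_r-\tfrac12\ell_{ij}\Bigr)\leq e^{B_{ij}}\frac{r}{\sinh r}.
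\end{equation}
In particular, $B\geq\log\dfrac{\sinh r}{r}\geq r-\log(1+2r)$.
\end{enumerate}
\end{theorem}

Part (i) must handle every menu. The floor confines the agent's perceived likelihoods to a smaller simplex, and in each state she lands on the corresponding corner at least half the time. The principal must pay her what his menu is worth at the corners. He can cause losses through states that she takes seriously or through states that she nearly dismisses. The square root makes losses of the first kind small relative to those payments. Because of the floor, she demands compensation for losses of the second kind.

\begin{proof}[Proof of (i)]
Put $z_s(i)=\sqrt{\pi(s|i)}$ and $\varepsilon=n\delta=1/(12c)\leq1/12$. The hypothesis says that
\begin{equation}\label{eq:overlap}
\sum_sz_s(i)z_s(j)\leq\frac{\delta}{2n}\qquad\text{for all }i\neq j.
\end{equation}
The corners are $k_j=\delta\one+(1-\varepsilon)e_j$. For an action $v$, define $\tilde v(j)=v\cdot k_j/(1-\varepsilon)$. Then $\sum_j\tilde v(j)=\sum_jv(j)/(1-\varepsilon)$, and so
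\begin{equation}\label{eq:coords}
v(i)=\tilde v(i)-\delta\sum_j\tilde v(j),\qquad v\cdot y_s=\sum_j\bigl(y_s(j)-\delta\bigr)\tilde v(j).
\end{equation}

Fix a menu and let $v_s$ be the action chosen after $s$. Let $V_j\geq0$ be the largest value of $\tilde v(j)$ over the menu and the outside option, and let $V=\sum_jV_j$. Put $d_s(i)=\tilde v_s(i)^-$ and $N_s=\sum_id_s(i)$. Since $\sum_j\tilde v_s(j)\leq V-N_s$,
\begin{equation}\label{eq:key}
v_s(i)\geq\tilde v_s(i)-\delta V+\delta N_s\qquad\text{for all }s\text{ and }i.
\end{equation}
Say that state $i$ is \emph{live} at $s$ if $\kappa_sz_s(i)\geq2\delta$, and \emph{dead} otherwise. Define
\[
D=\sum_s\sum_{i\text{ live}}z_s(i)^2d_s(i),\qquad D'=\sum_s\sum_{i\text{ dead}}z_s(i)^2d_s(i).
\]
By \eqref{eq:key}, $v_s(i)^-\leq d_s(i)+\delta V$. As $\sum_{s,i}z_s(i)^2=n$,
\begin{equation}\label{eq:loss}
L\leq D+\varepsilon V+D'.
\end{equation}

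\medskip
\noindent\textbf{Step 1. The principal pays at the corners.}
If $z_s(i)\leq\delta z_s(j)$ for all $i\neq j$, then $y_s=k_j$, with $\kappa_s=(1-(n-1)\delta)/z_s(j)$. By Markov's inequality and \eqref{eq:overlap},
\[
\Prob_j\bigl(z_s(i)>\delta z_s(j)\bigr)\leq\frac1\delta\sum_sz_s(i)z_s(j)\leq\frac1{2n}.
\]
So in state $j$ we have $y_s=k_j$ with probability at least $1/2$. On that event $\tilde v_s(j)=V_j$, and \eqref{eq:key} gives $v_s(j)\geq V_j-\delta V$. Therefore
\[
G\geq\frac12\sum_j(V_j-\delta V)^+\geq\frac{1-\varepsilon}{2}\,V.
\]

\medskip
\noindent\textbf{Step 2. Live states.}
The agent could have taken the outside option, so $v_s\cdot y_s\geq0$. By \eqref{eq:coords},
\[
\bigl(y_s(i)-\delta\bigr)d_s(i)\leq\sum_{j\neq i}\bigl(y_s(j)-\delta\bigr)V_j.
\]
We always have $0\leq y_s(j)-\delta\leq\kappa_sz_s(j)$. If $i$ is live, then $y_s(i)-\delta\geq\kappa_sz_s(i)/2$, and hence
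\[
z_s(i)^2d_s(i)\leq2\sum_{j\neq i}z_s(i)z_s(j)V_j.
\]
Summing and using \eqref{eq:overlap} gives $D\leq\delta V\leq\varepsilon V/2$. By Step 1,
\begin{equation}\label{eq:live}
D+\varepsilon V\leq\frac{3\varepsilon}{1-\varepsilon}\,G\leq4\varepsilon G\leq\frac G3.
\end{equation}

\medskip
\noindent\textbf{Step 3. Dead states.}
Each dead coordinate of $y_s$ is below $2\delta$, so the live coordinates sum to at least $1-2\varepsilon\geq5/6$. By Cauchy--Schwarz, $\kappa_s^2\sum_{j\text{ live}}z_s(j)^2\geq25/(36n)$. A dead state $i$ has $\kappa_s^2z_s(i)^2\leq4\delta^2$, and so
\[
z_s(i)^2\leq6\varepsilon\delta\sum_{j\text{ live}}z_s(j)^2.
\]
By \eqref{eq:key}, $\delta N_s\leq v_s(j)^++d_s(j)+\delta V$ for every $j$. Consequently,
\[
\sum_{i\text{ dead}}z_s(i)^2d_s(i)\leq6\varepsilon\sum_{j\text{ live}}z_s(j)^2\,\delta N_s\leq6\varepsilon\sum_{j\text{ live}}z_s(j)^2\bigl(v_s(j)^++d_s(j)+\delta V\bigr).
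\]
Summing over $s$ and using \eqref{eq:live} gives $D'\leq6\varepsilon(G+D+\varepsilon V)\leq8\varepsilon G$.

\medskip
Substituting into \eqref{eq:loss}, we obtain $L\leq12\varepsilon G=G/c$. Lemma \ref{lem:gl} completes the proof.
\end{proof}

\begin{proof}[Proof of (ii)]
Fix $i\neq j$, and let $Y$, $\alpha=\alpha(t)$ and $\beta=\beta(t)$ be as in Lemma \ref{lem:bets}. For $1/c<t<c$, multiply the two inequalities in \eqref{eq:two} by the positive numbers $c-1/t$ and $c-t$, respectively, and add them. This gives
\begin{equation}\label{eq:risk}
t\alpha+\frac\beta t\leq\frac{2c-t-1/t}{c^2-1}.
\end{equation}
Let $Z$ be $Y$ truncated to $[1/c,c]$, so that $\log Z=[\hat\ell_{ij}]_r$. Then
\[
\E_j[Z]=\frac1c+\int_{1/c}^c\alpha(t)\,dt,\qquad\E_i[1/Z]=\frac1c+\int_{1/c}^c\frac{\beta(t)}{t^2}\,dt.
\]
Integrating \eqref{eq:risk} against $dt/t$, we find
\[
\E_j[Z]+\E_i[1/Z]\leq\frac2c+\frac{4cr-2(c-1/c)}{c^2-1}=\frac{2r}{\sinh r}.
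\]
The densities of $\Prob_j$ and $\Prob_i$ with respect to $Q_{ij}$ are $e^{-B_{ij}-\ell_{ij}/2}$ and $e^{-B_{ij}+\ell_{ij}/2}$. The left side therefore equals $2e^{-B_{ij}}\E_{Q_{ij}}\cosh(\log Z-\ell_{ij}/2)$, which proves \eqref{eq:cosh}.

The last assertion follows from $\cosh\geq1$ and from $r/\sinh r\leq(1+2r)e^{-r}$, which is a rearrangement of $e^{2r}\geq1+2r$.
\end{proof}

Inequality \eqref{eq:cosh} does more than bound the margin. It charges the agent for each departure from half reaction, and in large samples this identifies the exponent.

\begin{corollary}\label{cor:large}
Fix a signal with $B>0$, and let the agent observe $T$ conditionally independent draws of it. As $T\to\infty$, the best margin $r_T^*$ satisfies
\[
TB-\log(24n^2)\leq r_T^*\leq TB+\log T+O(1).
\]
Suppose that a sequence of rules withstands $TB-g_T$, where $\log T\leq g_T=o(T)$, and let $B_{ij}=B$. Then, with $\ell_{ij}$, $\hat\ell_{ij}$ and $Q_{ij}$ referring to the whole sample,
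\[
Q_{ij}\Bigl(\bigl|\hat\ell_{ij}-\tfrac12\ell_{ij}\bigr|\leq3g_T\Bigr)\longrightarrow1.
\]
\end{corollary}
\begin{proof}
Bhattacharyya distances add across independent draws, so the bounds follow from Theorem \ref{thm:main} and $r_T^*\geq0$.

Put $r=TB-g_T$, which is positive for large $T$. The right side of \eqref{eq:cosh} is at most $(1+2TB)e^{g_T}$. By Markov's inequality,
\[
Q_{ij}\Bigl(\bigl|[\hat\ell_{ij}]_r-\tfrac12\ell_{ij}\bigr|>3g_T\Bigr)\leq2(1+2TB)e^{-2g_T}\longrightarrow0.
\]
It remains to remove the truncation. Under $Q_{ij}$ the draws are i.i.d. The log-likelihood ratio $\ell$ of one draw is not constant, and $\E_{Q_{ij}}e^{\pm\ell/2}=e^B$. Strict Jensen gives $|\E_{Q_{ij}}\ell|/2<B$. By the law of large numbers, $|\ell_{ij}|/2+3g_T<r$ with probability tending to one. So, with probability tending to one, $|[\hat\ell_{ij}]_r|<r$ and the truncation is inactive.
\end{proof}

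Under $Q_{ij}$, the fluctuations of $\ell_{ij}$ are of order $\sqrt T$. Hence no rule with $\hat\ell_{ij}=b\,\ell_{ij}$, for a fixed $b\neq1/2$, comes within $o(\sqrt T)$ of the best margin.

Half reaction is also cheap when there is no adversary. Define the agent's \emph{regret} from a fixed menu as her expected shortfall from the payoff she would get if she knew the state. The next observation is related to the large-sample welfare comparisons of \citet{fii}.

\begin{remark}
Fix $\mu$ and a menu such that each state has a unique best action, counting the outside option. There are $C<\infty$ and $\gamma>0$ such that, for every signal, the regret of the square-root rule with any floor $\delta<\gamma$ is at most $C$ times the regret of Bayes' law.
\end{remark}
\begin{proof}
Say that two states \emph{conflict} if their best actions differ. Regret lies between two fixed positive multiples of $\sum_i\Prob_i(\text{mistake})$. Choose $\gamma\in(0,1/n)$ so that the agent takes the best action for $i$ whenever $y(j)\leq\gamma$ for every $j$ that conflicts with $i$. A mistake in state $i$ then requires $\kappa_s\sqrt{\pi(s|j)}>\gamma$ for some such $j$. Since $\kappa_s\sqrt{\pi(s|i)}\leq1$, this implies $\pi(s|i)\leq\gamma^{-2}\min\{\pi(s|i),\pi(s|j)\}$. On the other hand, a Bayesian's probabilities of a mistake in conflicting states $i$ and $j$ add up to at least $\sum_s\min\{\pi(s|i),\pi(s|j)\}$. Sum over conflicting pairs.
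\end{proof}

\subsection{Affinely Independent Posteriors}

The two attacks in the introduction have a geometric counterpart for every signal.

\begin{lemma}\label{lem:hull}
If some rule withstands $r$, then $\cone\{\pi_s:s\in S\}$ contains $[1,c^2]^\Theta$. In particular, if $r>0$ the vectors $\pi_s$ span $\mathbb R^\Theta$.
\end{lemma}
\begin{proof}
Let $K$ be the closed convex cone generated by the support of $y$, and let $\rho\in[1,c]^\Theta$. By Lemma \ref{lem:gl}, the agent's choice $v$ from any menu satisfies
\begin{equation}\label{eq:rho}
\sum_\theta\rho(\theta)\,\E_\theta[v(\theta)]\geq G-cL\geq0.
\end{equation}

First, $\rho\in K$. Otherwise separation gives a bet $v$ with $v\cdot\rho<0\leq v\cdot y$ for all $y\in K$. The agent is always willing to accept it, contradicting \eqref{eq:rho}.

Second, $K\subseteq\cone\{\rho\pi_s\}$. Otherwise there are a point $y$ in the support and a bet $v$ with $v\cdot y>0\geq v\cdot(\rho\pi_s)$ for all $s$. Subtracting a small constant from $v$ makes all of these inequalities strict. The bet is accepted with positive probability, so the left side of \eqref{eq:rho} is $\sum_s\Prob(\text{accept}\mid s)\,v\cdot(\rho\pi_s)<0$, again a contradiction.

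Thus $\rho/\rho'\in\cone\{\pi_s\}$ for all $\rho,\rho'\in[1,c]^\Theta$. These ratios fill $[1/c,c]^\Theta$.
\end{proof}

In terms of beliefs, the convex hull of the Bayesian posteriors must contain every belief whose log odds all lie within $2r$ of the prior's. In the setting of \citet{vbw}, this condition is also sufficient.

\begin{theorem}\label{thm:affine}
Suppose that the Bayesian posteriors $(x_s)_{s\in S}$ are affinely independent. If $|S|<n$, then $r^*=0$. If $|S|=n$, let $(q_k)_{k\in S}$ be the basis dual to $(\pi_s)_{s\in S}$. Then
\[
r^*=\frac12\min_k\log\frac{\|q_k^+\|_1}{\|q_k^-\|_1},
\]
and a deterministic rule attains this margin.
\end{theorem}
\begin{proof}
The first claim follows from Lemma \ref{lem:hull}. Let $|S|=n$. Each $q_k$ is orthogonal to a strictly positive vector, so $q_k^-\neq0$. Also $\|q_k^+\|_1-\|q_k^-\|_1=q_k\cdot\sum_s\pi_s=1$. Since $\cone\{\pi_s\}=\{h:q_k\cdot h\geq0\text{ for all }k\}$, the condition in Lemma \ref{lem:hull} reads
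\begin{equation}\label{eq:dual}
\|q_k^+\|_1\geq c^2\|q_k^-\|_1\qquad\text{for all }k.
\end{equation}
It remains to construct a rule that withstands $r>0$ when \eqref{eq:dual} holds.

Put $w_k=q_k^+-cq_k^-$. The matrix $(w_k\cdot\pi_s)_{k,s}$ is $I-M$, where $M_{ks}=(c-1)\,q_k^-\cdot\pi_s\geq0$. By \eqref{eq:dual}, $\|q_k^-\|_1\leq1/(c^2-1)$, so the row sums of $M$ are at most $1/(c+1)$. Hence $(I-M)^{-1}=I+M+M^2+\cdots$ exists and is nonnegative. The vectors
\[
y_k=\sum_s\bigl[(I-M)^{-1}\bigr]_{sk}\,\pi_s
\]
are strictly positive and form the basis dual to $(w_k)$. Take them as the agent's unnormalized perceived likelihoods.

Fix a menu and let $v_s$ be her choice after $s$. Let $\rho_s(\theta)$ be $c$ if $v_s(\theta)<0$ and $1$ otherwise. Expanding $\rho_s\pi_s$ in the basis $(y_k)$,
\[
G-cL=\sum_sv_s\cdot(\rho_s\pi_s)=\sum_{k,s}(v_s\cdot y_k)\bigl(w_k\cdot(\rho_s\pi_s)\bigr).
\]
For $s\neq k$ we have $w_k\cdot(\rho_s\pi_s)\leq c\,q_k^+\cdot\pi_s-c\,q_k^-\cdot\pi_s=0$. Optimality gives $v_s\cdot y_k\leq v_k\cdot y_k$. Therefore
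\[
G-cL\geq\sum_k(v_k\cdot y_k)\Bigl(w_k\cdot\sum_s\rho_s\pi_s\Bigr).
\]
The first factor is nonnegative because of the outside option. Since $\sum_s\rho_s\pi_s\in[1,c]^\Theta$, the second is at least $\|q_k^+\|_1-c^2\|q_k^-\|_1\geq0$.
\end{proof}

For two states and a symmetric binary signal with log-likelihood ratios $\pm\ell$, where $\ell>0$, this gives $r^*=\ell/2$. The rule constructed in the proof at $r=r^*$ is then the plain square-root rule.

The formula also shows that Theorem \ref{thm:main}(i) needs a term of order $\log n$. Let $S=\Theta$ and $\pi(s|\theta)=(1-\eta)\one_{\{s=\theta\}}+\eta/n$, with $0<\eta<1$. Then
\[
r^*=\frac12\log\frac{n-\eta}{(n-1)\eta},\qquad e^{-B}=2\sqrt{\Bigl(1-\eta+\frac\eta n\Bigr)\frac\eta n}+\frac{(n-2)\eta}{n},
\]
so $B-r^*\to\frac12\log\frac{n-1}{4}$ as $\eta\to0$.

\subsection{Two States}

Let $\Theta=\{0,1\}$, with any finite number of realizations. Write $Y=y(1)/y(0)$, $\ell=\ell_{10}$ and $\hat\ell=\log Y$. A \emph{test} is a measurable function $\xi(s,\hat x)\in[0,1]$, and its \emph{errors} are $\alpha=\E_0[\xi]$ and $\beta=\E_1[1-\xi]$. It is a \emph{$t$-test} if $\xi=1$ when $Y>t$ and $\xi=0$ when $Y<t$. Two-state decision problems are well known to decompose into bets, and this gives a converse to Lemma \ref{lem:bets}.

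\begin{lemma}\label{lem:decomp}
With two states, a rule with $0<Y<\infty$ withstands $r$ if, for every $t>0$, the errors of every $t$-test satisfy \eqref{eq:two}.
\end{lemma}
\begin{proof}
Fix a menu. The agent chooses from the Pareto frontier of the convex hull of the menu and $0$. This frontier is a polygonal path $v^0,\dots,v^p$ with
\[
v^k-v^{k-1}=\lambda_k(e_1-t_ke_0),\qquad\lambda_k>0,\quad0<t_1\leq\dots\leq t_p.
\]
Some point on it weakly dominates $0$. Subdividing an edge if necessary, call that point $v^h$. Her choice is $v^0+\sum_k\xi_k(v^k-v^{k-1})$, where $\xi_k$ is a $t_k$-test. Equivalently, it is
\[
v^h+\sum_{k>h}\xi_k\lambda_k(e_1-t_ke_0)+\sum_{k\leq h}(1-\xi_k)\lambda_k(t_ke_0-e_1).
\]
The function $u^+-cu^-=\min\{u,cu\}$ is superadditive and positively homogeneous. Writing $\alpha_k,\beta_k$ for the errors of $\xi_k$, we obtain
\[
G-cL\geq\sum_{k>h}\lambda_k\bigl(1-\beta_k-ct_k\alpha_k\bigr)+\sum_{k\leq h}\lambda_k\bigl(t_k(1-\alpha_k)-c\beta_k\bigr)\geq0.\qedhere
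\]
\end{proof}

We use two classical facts. By the Neyman--Pearson lemma, $t\alpha+\beta/t$ is minimized by any test that equals $1$ when the likelihood ratio exceeds $t^2$ and $0$ when it is below $t^2$. By the theorem of \citet{blackwell} for two states, if this minimum is weakly smaller for one signal than for another for every $t>0$, then the second signal is a garbling of the first.

The \emph{logistic signal with shift $r$} is $w=\zeta+r$ in state $1$ and $w=\zeta-r$ in state $0$, where $\Prob(\zeta>u)=1/(1+e^u)$. It has a continuum of realizations and serves as a benchmark.

\begin{theorem}\label{thm:two}
Let there be two states.
\begin{enumerate}
\item[(i)] Some rule, possibly random, withstands $r>0$ if and only if the logistic signal with shift $r$ is a garbling of $\pi$. When it is, the agent can garble her signal to the logistic one and apply the plain square-root rule to the result.
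\item[(ii)] For every $\pi$, the plain square-root rule applied to $\pi$ itself has margin at least
\[
\log\frac{1+e^{r^*}}{2}\;\geq\;\max\Bigl\{\frac{r^*}{2},\;r^*-\log2\Bigr\}.
\]
\item[(iii)] Let $g\colon\mathbb R\to\mathbb R$ and $K\geq0$. If the rule $\hat\ell=g(\ell)$ has margin at least $r^*-K$ for every $\pi$, then $|g(\ell)-\ell/2|\leq K$ for all $\ell\neq0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The likelihood ratio of the logistic signal is $Y(w)^2$, where
\[
Y(w)=\frac{1+ce^w}{c+e^w}
\]
increases strictly from $1/c$ to $c$. Suppose that this signal is a garbling of $\pi$, and let the agent use $Y(w)$. For $t=Y(u)$, every $t$-test has errors
\[
\alpha=\frac1{1+ce^u},\qquad\beta=\frac{e^u}{c+e^u},
\]
and both inequalities in \eqref{eq:two} hold with equality. For $t\geq c$ the errors are $(0,1)$, and for $t\leq1/c$ they are $(1,0)$. These also satisfy \eqref{eq:two}, so Lemma \ref{lem:decomp} applies.

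Conversely, suppose that some rule withstands $r$. For $1/c<t<c$, Lemma \ref{lem:bets} provides a randomized test based on $s$ whose errors satisfy \eqref{eq:two}, and hence \eqref{eq:risk}. The optimal test for the logistic signal satisfies \eqref{eq:two}, and hence \eqref{eq:risk}, with equality. For every other $t$, a constant test is optimal for the logistic signal. Blackwell's theorem shows that it is a garbling of $\pi$.

(ii) Suppose that some rule withstands $r\geq0$, and put $k=(1+c)/2$. Let $\alpha,\beta$ be the errors of a $t$-test for $Y=e^{\ell/2}$, which is a likelihood-ratio test with cutoff $t^2$. We claim that $kt\alpha+\beta\leq1$.

If $t\geq k$, the claim follows from $1-\beta\geq t^2\alpha$. If $t\leq1/k$, it follows from $\beta\leq t^2(1-\alpha)\leq1-\alpha$. Otherwise $1/c<t<k\leq c$. Our test does at least as well as the one in \eqref{eq:risk}, by the Neyman--Pearson lemma, so
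\[
kt\alpha+\beta\leq k\Bigl(t\alpha+\frac\beta t\Bigr)\leq k\,\frac{2c-2}{c^2-1}=1.
\]
Exchanging the states gives $\alpha+(k/t)\beta\leq1$. By Lemma \ref{lem:decomp}, the plain square-root rule withstands $\log k$. Now take the supremum over $r$.

(iii) Fix $\ell>0$ and take the symmetric binary signal with log-likelihood ratios $\pm\ell$. Here $r^*=\ell/2$, so the rule withstands $r=\max\{0,\ell/2-K\}$. Let $h=\max\{g(\ell),g(-\ell)\}$ and $E=\{\hat\ell=h\}$. At $t=e^h$, the second inequality of Lemma \ref{lem:bets} gives $h\geq r$. As $t\uparrow e^h$, the first gives $\Prob_1(E)\geq e^{r+h}\,\Prob_0(E)$.

Since $r+h\geq0$, the event $E$ must contain the realization that favors state $1$, so $h=g(\ell)$. Since $\Prob_1(E)\leq e^\ell\,\Prob_0(E)$, we also have $r+h\leq\ell$. Thus $r\leq g(\ell)\leq\ell-r$, and $|g(\ell)-\ell/2|\leq K$. Exchanging the states handles $-\ell$.
\end{proof}

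Finally, the logistic signal shows that the bound $e^B\geq(\sinh r)/r$ in Theorem \ref{thm:main} cannot be improved. With the plain square-root rule, every step in the proof of \eqref{eq:cosh} is an equality for this signal, so its Bhattacharyya distance is $\log((\sinh r)/r)$. Split each of its Bayesian posteriors, preserving the mean, between the neighboring points of a fine grid in $(0,1)$. The resulting finite signals have positive likelihoods and are more informative than the logistic signal, so each admits a rule that withstands $r$. As the grid is refined, their Bhattacharyya distances converge to the bound.

\end{document}
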